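# Nothing to hide: streaming submodular maximization with adaptive deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion-robust coreset is a small subset of the data that still contains a good solution after up to $d$ items are removed. For a non-decreasing submodular function and a $p$-matroid of rank $k$, Zhang, Tatti and Gionis obtain a $(1-2\epsilon)/(4p)$-approximation in one pass with $k+d/\epsilon$ items, provided that the deletions do not depend on the coreset. When the adversary can inspect the coreset, the best known size has been $O(dk)$.

We give a deterministic single-pass algorithm that withstands every set of at most $d$ deletions, stores $O((d+\lceil k/p\rceil)/\epsilon)$ items, and achieves the factor $(1-\epsilon)/(\sqrt p+1)^2$. For a single matroid we raise the factor to $(1-\epsilon)\cdot 0.3178\ldots$, which matches the single-pass barrier known without deletions. For fixed $\epsilon$, both coreset sizes are optimal up to a constant. The method extends to $p$-matchoids and to non-monotone functions.

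## I. Introduction

Many selection tasks, from data summarization to recommendation, ask for a feasible set that maximizes a submodular function. On large inputs one reads the data once, keeps a small coreset, and selects from it later. By then some items may have been withdrawn, so the coreset must contain substitutes.

How many substitutes are needed depends on how deletions arise. A *static* adversary fixes them without seeing the coreset, while an *adaptive* adversary sees the coreset first. Adaptivity need not be malicious. If a news service shows articles from its coreset, those are the articles that readers finish or authors ask to take down.

Against a static adversary, Zhang, Tatti and Gionis [1] showed that $k+d/\epsilon$ items suffice for a $(1-2\epsilon)/(4p)$-approximation under a $p$-matroid of rank $k$. Their proof relies on hidden random choices, and they list the adaptive adversary as a direction for future work. To our knowledge, the best bound for that adversary is $O(dk)$ [2], even for one matroid. We show that the two parameters need only be added, and that the approximation factor can be improved at the same time.

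**Table I.** Single-pass robust coresets. The last two rows allow non-monotone functions.

| | Adversary | Constraint | Factor | Coreset size |
|---|---|---|---|---|
| [4] | adaptive | cardinality | $\approx0.149$ | $(k+d)\,\mathrm{polylog}\,k$ |
| [2], [3] | adaptive | $p$-matroid | $1/(4p)$ | $O(dk)$ |
| [5] | static | matroid | $1/(5.582+O(\epsilon))$ | $O(k+d\epsilon^{-2}\log(k/\epsilon))$ |
| [1] | static | $p$-matroid | $(1-2\epsilon)/(4p)$ | $k+d/\epsilon$ |
| **Theorem 3** | adaptive | $p$-matchoid | $(1-\epsilon)/(\sqrt p+1)^2$ | $O((d+\lceil k/p\rceil)/\epsilon)$ |
| **Theorem 10** | adaptive | matroid | $(1-\epsilon)/3.147$ | $O((d+k)/\epsilon)$ |
| [5] | static | matroid | $1/(9.294+O(\epsilon))$ | $O(k+d\epsilon^{-2}\log(k/\epsilon))$ |
| **Theorem 4** | adaptive | $p$-matchoid | $(1-\epsilon)/(p+2\sqrt p+4)$ | $O((d+k)/\epsilon)$ |

This paper makes three contributions.

- We give a deterministic reduction that makes a class of streaming algorithms robust to adaptive deletions, losing only a factor $1-\epsilon$.
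- We apply it to $p$-matchoids and to a single matroid. Already for $\epsilon=1/5$, the resulting factor exceeds $1/(4p)$ for every $p\ge1$, with $O(d+\lceil k/p\rceil)$ items. For large $p$ and small $\epsilon$, the improvement approaches a factor of four.
- We extend the result to non-monotone functions, another direction raised in [1].

Unlike the algorithm of [1], ours needs to know $k$. Its size bound also has larger constants, and the term in $k$ is multiplied by $1/\epsilon$.

Section II defines the problem and Section III reviews earlier work. Sections IV and V treat $p$-matchoids and a single matroid, and Section VI concludes.

## II. Problem definition

**Submodularity.** Let $V$ be a set of $n$ items and let $f:2^V\to\mathbb R_+$ satisfy $f(\emptyset)=0$. Write $f(v\mid X)=f(X+v)-f(X)$. We assume that $f$ is submodular: $f(v\mid Y)\le f(v\mid X)$ whenever $X\subseteq Y$ and $v\notin Y$. Unless stated otherwise, $f$ is also non-decreasing. For numbers $w(v)$ attached to items, $w(X)$ denotes their sum over $X$.

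**$p$-matchoid.** We are given matroids $\mathcal M_j$ on sets $V_j\subseteq V$ such that $J(v)=\{j:v\in V_j\}$ has size at most $p$ for every $v$. A set $T$ is *feasible* if $T\cap V_j\in\mathcal M_j$ for all $j$. The *rank* $k$ is the largest size of a feasible set. A $p$-matroid is the case of $p$ matroids with $V_j=V$.

Let $\mathrm{opt}(X)$ be the largest value of a feasible subset of $X$. Splitting an optimal set into two parts gives
$$\mathrm{opt}(X\cup Y)\le \mathrm{opt}(X)+\mathrm{opt}(Y).\tag{1}$$
An item that is infeasible on its own or has value zero can be dropped on arrival, so we assume there are none.

**Robust coreset.**

**Problem 1.** Given $k,d,p$ and $\epsilon\in(0,1)$, read $V$ once in arbitrary order and keep a coreset $R\subseteq V$ with auxiliary information. An adversary sees the entire state and chooses $D\subseteq V$ with $|D|\le d$. Then output a feasible set $\mathrm{ALG}\subseteq R\setminus D$.

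An algorithm has *factor* $a$ if $f(\mathrm{ALG})\ge a\cdot\mathrm{opt}(V\setminus D)$ for every such $D$. We measure memory in stored items and charge unit cost for arithmetic and oracle calls. Oracles are queried only on stored items. As in [1], the last stage may evaluate $f$ on any subset of $R$.

Any factor $a>0$ requires
$$|R|\ge d+ak.\tag{2}$$
Indeed, take $f(T)=|T|$, a cardinality constraint and $n\ge k+d$. After $\min\{d,|R|\}$ items of $R$ are deleted, the optimum is still $k$.

## III. Related work

**Deletion-robust submodular maximization.** Mirzasoleiman et al. [2] handle adaptive deletions with $d+1$ cascaded copies of a streaming algorithm. Mitrović et al. [4] obtain a near-linear coreset for a cardinality constraint. Static deletions were studied by Kazemi et al. [6] for a cardinality constraint, by Dütting et al. [5] for a matroid, and by Zhang et al. [1], whose theorem is the closest to ours. For approximate unweighted matching, Khanna et al. [7] give a deterministic algorithm whose space is additive in the number of deletions.

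**Streaming submodular maximization.** Without deletions, the factor $1/(4p)$ is due to Chakrabarti and Kale [3]. Feldman et al. [8] obtain $0.3178\ldots$ for one matroid. Hajiaghayi et al. [9] prove that no single-pass algorithm with $k\,\mathrm{polylog}(n)$ bits improves this constant.

The local-ratio method of Paz and Schwartzman [10] was extended to submodular matching by Levin and Wajc [11] and to two matroids by Garg et al. [12]. The latter conjectured that their weighted guarantee extends to more matroids, and showed that their kernel argument does not. Hajiaghayi et al. [13] give better factors for graph matchings. They also reach $(\sqrt p+1)^2+\epsilon$ for dynamic hypergraph matching against an oblivious adversary, where the resource is update cost.

**Techniques we build on.** Algorithm 1 is the algorithm of [11], [12]. We analyze it with a potential based on contraction, in the spirit of Kleinberg and Weinberg [14]. Section V is a continuous version of [8]. We claim no priority for the case $d=0$, but give full proofs because we need stronger inequalities.

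Making every item equally costly to lose is the idea behind the sampling in [1]. We implement it with an explicit distribution over executions, a device used for derandomization by Buchbinder and Feldman [15]. The geometric thresholds and their pruning by a lower bound follow [16], [17]. Using disjoint solutions for non-monotone functions follows [18].

## IV. The proposed streaming algorithm

We begin with the properties we need from a non-robust algorithm, and with an algorithm that has them. We then make any such algorithm robust.

A *gain rule* assigns a number $g(v\mid S)\ge0$ to every sequence $S$ of distinct items and every item $v\notin S$. Let $S_{<v}$ be the prefix preceding $v$, and write
$$G(S)=\sum_{v\in S}g(v\mid S_{<v}),\qquad G_D(S)=\sum_{v\in S\cap D}g(v\mid S_{<v}).$$
For $\rho,\kappa>0$, we call $g$ a *$(\rho,\kappa)$-rule* if the following hold for every $S$.

- **(G1)** For every feasible $O$, and every choice of a prefix $S_o$ of $S$ for each $o\in O\setminus S$,
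$$f(O)\le\rho\,G(S)+\kappa\sum_{o\in O\setminus S}g(o\mid S_o).$$
- **(G2)** Given $S$ and any set $D$, a *decoder* returns a feasible $T\subseteq S\setminus D$ with $f(T)\ge G(S)-2G_D(S)$.

Our first rule compares marginal values with prices. Consider a matroid and a set $A$ with positive weights $u$, and let $A^\theta=\{a\in A:u(a)>\theta\}$. For a set $T$ and an item $v$, the values $\theta\ge0$ with $v\in\mathrm{span}(A^\theta\cup T)$ form an interval $[0,\pi)$. Its length is the *price* $\pi(v\mid A,T)$.

The price is non-decreasing in $A$ and in $T$, and it is infinite exactly when $T$ spans $v$. We write $\pi_j$ for the price in $\mathcal M_j$ under weights $u_j$, with all sets intersected with $V_j$.

> **Algorithm 1: Local-ratio rule** (sequence $S$, parameter $c>1$)
>
> Start with $A=\emptyset$. For each $v\in S$ in order:
> 1. Set $w(v)=f(v\mid A)$ and $\pi_j(v)=\pi_j(v\mid A,\emptyset)$ for $j\in J(v)$. Let $\pi(v)=\sum_{j\in J(v)}\pi_j(v)$.
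> 2. If $w(v)\le c\,\pi(v)$, set $g(v)=0$.
> 3. Otherwise set $g(v)=w(v)-\pi(v)$ and $u_j(v)=\pi_j(v)+g(v)$ for $j\in J(v)$, and add $v$ to $A$.

Here $g(v\mid S)$ is the value $g(v)$ computed on $S$ followed by $v$.

**Theorem 1.** *With $c=1+1/\sqrt p$, Algorithm 1 is a $((\sqrt p+1)^2,1)$-rule with a deterministic polynomial-time decoder.*

To obtain robustness, we simulate many executions of a rule, indexed by $\omega\in(0,1]$. Each kept item is shown to just enough executions to make its average gain equal to a threshold $\tau$. A very valuable item therefore reaches few executions, and the others go on collecting substitutes for it.

Formally, a *filter* $\Phi$ consists of a threshold $\tau>0$, a list $K$ that is initially empty, and a label $\ell(v)\in(0,1]$ for each $v\in K$. Let $K(\omega)$ be the subsequence of items with $\ell(v)\ge\omega$. There are at most $|K|+1$ such subsequences. The *certificate* of the filter is $\mathrm{cert}(\Phi)=\tau(|K|-2d)$.

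> **Algorithm 2: Operations of a filter**
>
> *Offer$(v)$.* Let $h(s)=\int_0^s g(v\mid K(\omega))\,d\omega$, a piecewise linear function. If $h(1)<\tau$, reject $v$. Otherwise append $v$ to $K$ with label $\ell(v)=\min\{s:h(s)=\tau\}$.
>
> *Extract$(D)$.* Let $S(\omega)$ be $K(\omega)$ followed by the items of $K\setminus(K(\omega)\cup D)$ in list order. Run the decoder on each distinct pair $(S(\omega),D)$ and return the best set.

The right threshold is not known in advance, so we keep a window of thresholds. Put
$$N=2d+\lceil\kappa k/\rho\rceil,\qquad L=\lceil\log_2(5/\epsilon)\rceil,\qquad \eta=2^{-L},\qquad m=2d+1+2N/\eta.$$

> **Algorithm 3: Robust streaming coreset**
>
> 1. Store the first $d+1$ items as $Z$, and let $\Lambda=\Lambda_0=\min_{v\in Z}f(\{v\})$.
> 2. Filter $\Phi_i$ will have threshold $\tau_i=2^i\eta\Lambda_0/N$. Set $b=0$ and create $\Phi_0,\dots,\Phi_{L-1}$. The filters $\Phi_b,\dots,\Phi_{b+L-1}$ are called *live*.
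> 3. For each item $v$ of the stream, starting with those in $Z$:
>    - Offer $v$ to every live filter and call *Update*.
>    - While $\tau_{b+1}\le\eta\Lambda/N$: create $\Phi_{b+L}$, offer it the items kept by $\Phi_b$, erase $\Phi_b$, increase $b$ by one, and call *Update*.
> 4. Return $Z$, $\Phi_b$ and, if it is defined, $\Phi^*$.
>
> *Update.* If the largest certificate of a live filter exceeds $\Lambda$, set $\Lambda$ to this value and replace $\Phi^*$ by a frozen copy of that filter.

> **Algorithm 4: Solution after deletions**
>
> Return the best set among the singletons of $Z\setminus D$ and the outputs of *Extract$(D)$* on $\Phi_b$ and $\Phi^*$.

If $n\le d$, we keep everything and decode the sequence $V\setminus D$. This has factor $1/\rho$ by (G1) and (G2), so from now on we assume $n>d$.

**Theorem 2.** *For every $(\rho,\kappa)$-rule, Algorithms 3 and 4 solve Problem 1 with factor $(1-\epsilon)/\rho$, storing $O((d+\lceil\kappa k/\rho\rceil)/\epsilon)$ items at all times. They make $O(nL+m\log(k\Delta))$ offers, where $\Delta$ is the ratio of the largest to the smallest singleton value. The rule is needed only for sequences $S$ of length at most $m$.*

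Theorems 1 and 2 together give the main result.

**Theorem 3.** *For a non-decreasing submodular function and a $p$-matchoid of rank $k$, a deterministic single-pass algorithm stores $O((d+\lceil k/p\rceil)/\epsilon)$ items and guarantees*
$$f(\mathrm{ALG})\ge\frac{1-\epsilon}{(\sqrt p+1)^2}\,\mathrm{opt}(V\setminus D)\qquad\text{for every }D\text{ with }|D|\le d.$$
*Its running time is $(n+\log\Delta)\cdot\mathrm{poly}(k,d,p,1/\epsilon)$.*

For fixed $\epsilon$, inequality (2) shows that this size is optimal for the stated factor, up to a constant independent of $d$, $k$ and $p$. A variant of the rule, analyzed in Appendix B, removes monotonicity.

**Theorem 4.** *Let $f$ be non-negative and submodular, and let $s\ge1$ be an integer. A deterministic single-pass algorithm solves Problem 1 with $O((d+k)/\epsilon)$ items and factor $(1-\epsilon)/\rho$, where $\rho=(p+s+1)(1+1/s)$. For $s=\lceil\sqrt p\,\rceil$ we have $\rho\le p+2\sqrt p+4$, with $\rho=6$ when $p=1$, and the time bound of Theorem 3 holds.*

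The remainder of this section proves Theorems 2 and 1.

### A. Proof of Theorem 2

We start with a single filter.

**Lemma 5.** *Suppose that the items of a set $X$ have each been offered once to a filter $\Phi$. Let $|D|\le d$, and let $T$ be the output of Extract$(D)$. Then*

*(a) $f(T)\ge\mathrm{cert}(\Phi)$;*

*(b) $\mathrm{opt}(X\setminus D)\le\rho\,(f(T)+N\tau)$;*

*(c) $\mathrm{opt}(X\setminus K)\le\rho\tau|K|+\kappa k\tau$.*

*Proof.* Let $K^v(\omega)$ be the value of $K(\omega)$ just before $v$ is offered. Labels never change, so $K^v(\omega)$ is a prefix of the final $K(\omega)$, and hence of $S(\omega)$. By construction,
$$\int_0^{\ell(v)}g(v\mid K^v(\omega))\,d\omega=\tau\quad(v\in K),\qquad \int_0^1g(v\mid K^v(\omega))\,d\omega<\tau\quad(v\in X\setminus K).\tag{3}$$
Summing the first relation over $K$ and over $K\cap D$ gives
$$\int_0^1G(K(\omega))\,d\omega=\tau|K|,\qquad\int_0^1G_D(K(\omega))\,d\omega=\tau|K\cap D|\le d\tau .$$

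Let $\bar G=\int_0^1G(S(\omega))\,d\omega$. Gains are non-negative, so $\bar G\ge\tau|K|$. The appended items are not in $D$, so $G_D(S(\omega))=G_D(K(\omega))$. The best decoded set is at least as good as the average, and (G2) yields
$$f(T)\ge\bar G-2d\tau.\tag{4}$$
This proves (a).

Let $O\subseteq X\setminus D$ be feasible. Every item of $O\cap K$ lies in $S(\omega)$, so $O\setminus S(\omega)=O\setminus K$ for all $\omega$. Apply (G1) to $S(\omega)$ with the prefixes $K^o(\omega)$, and integrate. By (3) and (4),
$$f(O)\le\rho\bar G+\kappa k\tau\le\rho\,(f(T)+2d\tau)+\kappa k\tau\le\rho\,(f(T)+N\tau),$$
which is (b). For (c), take a feasible $O\subseteq X\setminus K$ and integrate (G1) for $K(\omega)$ in the same way. ∎

Next we bound the memory.

**Lemma 6.** *Throughout Algorithm 3, every filter keeps at most $m$ items, and $O(N/\epsilon)$ items are stored in total.*

*Proof.* Before an item is processed, we have $\Lambda<2N\tau_b/\eta$, and every live filter has certificate at most $\Lambda$. The list of a live filter $\Phi_i$ therefore satisfies
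$$|K_i|\le2d+\Lambda/\tau_i\le2d+2^{b-i}\cdot2N/\eta .$$
The new item lengthens each list by at most one. The while-loop only replaces a list by a sublist. Hence each list has at most $m$ items, and the live lists together have at most $L(2d+1)+4N/\eta$. The set $Z$ and the filter $\Phi^*$ add at most $d+1+m$. Finally, $L\le1/\eta\le10/\epsilon$. ∎

*Proof of Theorem 2.* The inequality $N\tau_b\le\eta\Lambda$ holds at all times. It holds initially and whenever $b$ is increased, and $\Lambda$ never decreases.

At any time, $\Lambda$ equals $\Lambda_0$ or $\mathrm{cert}(\Phi^*)$. Lemma 5(a) thus gives $\Lambda\le\mathrm{opt}(V)\le k\Delta\Lambda_0$, and so $2^b\le k\Delta$. This proves termination and the bound on the number of offers. Lemma 6 gives the bounds on memory and on sequence length.

Fix $D$, and let $b$ and $\Lambda$ denote the final values. Some item of $Z$ survives, so Lemma 5(a) also gives $f(\mathrm{ALG})\ge\Lambda$.

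Consider the filters $\Phi_b,\Phi_{b-L},\Phi_{b-2L},\dots$ with non-negative index. Exactly one of them is live when an item arrives, and each passes its kept items to its successor. Thus every item belongs either to the set $X$ offered to $\Phi_b$, or to the set $Y_i$ rejected by $\Phi_i$ for some $i=b-tL$ with $t\ge1$.

By Lemmas 5(c) and 6, and since $N\ge1$ and $\eta\le1/8$,
$$\mathrm{opt}(Y_i)\le\rho\tau_i\,(m+N-2d)=\rho\tau_i\,(1+N+2N/\eta)\le3\rho N\tau_i/\eta .$$
As $\tau_{b-tL}=\eta^t\tau_b$, these bounds sum to at most $3\rho N\tau_b/(1-\eta)\le4\rho N\tau_b$. Now (1) and Lemma 5(b) give
$$\mathrm{opt}(V\setminus D)\le\rho\,(f(\mathrm{ALG})+5N\tau_b)\le\rho\,(f(\mathrm{ALG})+5\eta\Lambda)\le\rho\,(1+\epsilon)f(\mathrm{ALG}).$$
The theorem follows from $1/(1+\epsilon)\ge1-\epsilon$. ∎

The decoder may also use fresh random bits, drawn after $D$ is chosen, and satisfy (G2) in expectation. The same proof then bounds $\mathbb E f(\mathrm{ALG})$ for every $D$, because the expectation of a maximum is at least the maximum of the expectations.

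### B. Proof of Theorem 1

For a matroid with rank function $r$ and a weighted set $A$, define
$$W(A,T)=\int_0^\infty\big(r(A^\theta\cup T)-r(T)\big)\,d\theta .$$
This is the largest weight of an independent subset of $A$ after contracting $T$. Prices describe how it changes in each argument. We write $x^+=\max\{x,0\}$.

**Lemma 7.**

*(a) If $v\notin A$, then $W(A+v,T)-W(A,T)=(u(v)-\pi(v\mid A,T))^+$.*

*(b) If $v\notin\mathrm{span}(T)$, then $W(A,T)-W(A,T+v)=\pi(v\mid A,T)$.*

*(c) If $O$ is independent, then $\sum_{o\in O}\pi(o\mid A,\emptyset)\le W(A,\emptyset)$.*

*Proof.* The difference $r((A^\theta\cup T)+v)-r(A^\theta\cup T)$ is $0$ for $\theta<\pi(v\mid A,T)$ and $1$ otherwise. Integrating it over $[0,u(v))$ gives (a). Integrating one minus it over $[0,\infty)$ gives (b).

For (c), write $O=\{o_1,o_2,\dots\}$. By monotonicity of prices and (b),
$$\sum_i\pi(o_i\mid A,\emptyset)\le\sum_i\pi(o_i\mid A,\{o_1,\dots,o_{i-1}\})=W(A,\emptyset)-W(A,O)\le W(A,\emptyset).\qquad∎$$

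Let $A$ be the final set of Algorithm 1 on $S$, and let $W_j$ refer to $\mathcal M_j$ and $u_j$. Lemma 7(a) gives $W_j(A,\emptyset)=g(A\cap V_j)$. The next two lemmas do not use monotonicity of $f$.

**Lemma 8.** *For a feasible set $O$ and prefixes $S_o$ as in (G1),*
$$f(O\cup A)\le\Big(cp+\frac c{c-1}\Big)G(S)-cp\,g(O\cap S)+\sum_{o\in O\setminus S}g(o\mid S_o).$$

*Proof.* Each $v\in A$ has $g(v)\ge(1-1/c)\,w(v)$. Hence $f(A)=w(A)\le\frac c{c-1}G(S)$.

Let $o\in O\setminus A$. If $o\in S$, put $S_o=S_{<o}$ and note that $g(o\mid S_o)=0$. Let $A_o\subseteq A$ be the set accepted during $S_o$. Whichever of Steps 2 and 3 applies to $o$ after $S_o$, we have
$$f(o\mid A)\le f(o\mid A_o)\le c\sum_{j\in J(o)}\pi_j(o\mid A,\emptyset)+g(o\mid S_o),$$
where we also used monotonicity of prices.

An item $o\in O\cap A\cap V_j$ has $\pi_j(o\mid A,\emptyset)\ge u_j(o)\ge g(o)$. Lemma 7(c), applied to $O\cap V_j$, therefore yields
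$$\sum_{o\in(O\setminus A)\cap V_j}\pi_j(o\mid A,\emptyset)\le g\big((A\setminus O)\cap V_j\big).$$
Summed over $j$, the right side is at most $p\,(G(S)-g(O\cap S))$. Substituting these bounds into $f(O\cup A)\le f(A)+\sum_{o\in O\setminus A}f(o\mid A)$ proves the lemma. ∎

We now describe the decoder. Let $A_t$ consist of the first $t$ accepted items, and start with $T=\emptyset$. For $t=|A|,\dots,1$, let $v$ be the $t$-th accepted item and compute its *surcharges*
$$\sigma_j=\pi_j(v\mid A_{t-1},T)-\pi_j(v)\in[0,\infty],\qquad j\in J(v).$$
Add $v$ to $T$ if $v\notin D$ and $\sigma_j<g(v)$ for all $j\in J(v)$.

**Lemma 9.** *The decoder returns a feasible $T\subseteq S\setminus D$ with $f(T)\ge G(S)-G_D(S)$.*

*Proof.* An added item has finite surcharges, so $T$ does not span it in any of its matroids. Thus $T$ remains feasible. Define
$$H_j(t,T)=W_j(A_t,\emptyset)-W_j(A_t,T),\qquad\Pi(t,T)=w(T)+g(A_t)-\sum_jH_j(t,T).$$
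The scan starts at $\Pi(|A|,\emptyset)=G(S)$ and ends at $\Pi(0,T)=w(T)$.

Consider step $t$. The terms with $j\notin J(v)$ do not change. For $j\in J(v)$, Lemma 7(a) gives
$$H_j(t,T)-H_j(t-1,T)=g(v)-(g(v)-\sigma_j)^+=\min\{g(v),\sigma_j\}.\tag{5}$$

*Case 1: $v$ is added.* Then $\sigma_j<g(v)$ for all $j\in J(v)$. By Lemma 7(b) and (5),
$$H_j(t-1,T+v)=H_j(t-1,T)+\pi_j(v)+\sigma_j=H_j(t,T)+\pi_j(v).$$
So $\Pi$ changes by $w(v)-g(v)-\pi(v)=0$.

*Case 2: $v$ is skipped.* By (5), $\Pi$ changes by $-g(v)+\sum_{j\in J(v)}\min\{g(v),\sigma_j\}$, which is at least $-g(v)$. If $v\notin D$, then some $\sigma_j\ge g(v)$, and the change is non-negative.

Summing over the steps gives $w(T)\ge G(S)-G_D(S)$. Finally, adding the items of $T$ in arrival order and using submodularity gives $f(T)\ge w(T)$. ∎

*Proof of Theorem 1.* For $c=1+1/\sqrt p$ we have $cp+c/(c-1)=(\sqrt p+1)^2$. Lemma 8 and $f(O)\le f(O\cup A)$ give (G1), and Lemma 9 gives (G2). Each price is found by one greedy scan of $A$ in order of decreasing weight. ∎

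## V. The proposed algorithm for a single matroid

For $p=1$, Theorem 3 gives $(1-\epsilon)/4$. A rule that accepts items fractionally does better. Let $\alpha\approx1.1462$ be the positive root of $e^\alpha=\alpha+2$, and put $\beta=(1-e^{-\alpha})/\alpha\approx0.595$. Then $(1+1/\alpha)/\beta=\alpha+2$.

For $x\in[0,1]^V$, let $Q(x)$ contain each item $v$ independently with probability $x_v$, and let $F(x)=\mathbb Ef(Q(x))$. To cover both exact and sampled expectations, we allow an error parameter $\xi\in[0,1/20]$. We consider sequences of length at most $m$, where $m\ge k$, and set $\delta=\xi/m$.

> **Algorithm 5: Fractional rule**
>
> Start with $A=\emptyset$ and $x=0$. For each $v\in S$ in order:
> 1. Let $\mu(v)=\mathbb Ef(v\mid Q(x))$. By a fixed deterministic procedure, compute $w(v)\ge0$ with $|w(v)-\mu(v)|\le\delta f(\{v\})$.
> 2. Set $\pi(v)=\pi(v\mid A,\emptyset)$, $\gamma(v)=(w(v)-\pi(v))^+$ and $g(v)=\beta\gamma(v)/(1+\xi)$.
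> 3. If $\gamma(v)>0$, add $v$ to $A$ with weight $u(v)=w(v)$, and set $x_v=\gamma(v)/(\alpha w(v))$.

Since $\alpha>1$, every coordinate of $x$ is at most one.

**Theorem 10.** *For a non-decreasing submodular function and a matroid of rank $k$, a deterministic single-pass algorithm solves Problem 1 with $O((d+k)/\epsilon)$ items and factor*
$$\frac{1-\epsilon}{\alpha+2}=(1-\epsilon)\cdot0.3178\ldots$$
*Its time per offer and its decoding time are exponential in $(d+k)/\epsilon$.*

*Given $n$ and $\zeta\in(0,1)$, a randomized variant with the same bound on items runs in time polynomial in $n$, $1/\epsilon$, $\log\Delta$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, its coreset achieves the same factor for all $D$ simultaneously, in expectation over the final rounding.*

### A. Proof of Theorem 10

We use pipage rounding [19]. Given a non-decreasing submodular $f$ and a point $y$ in the convex hull of the independent sets of a matroid, it finds in randomized polynomial time an independent set $T$ with $\mathbb Ef(T)\ge F(y)$. In particular, exhaustive search finds an independent set with $f(T)\ge F(y)$.

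**Lemma 11.** *On sequences of length at most $m$, Algorithm 5 is a $(\rho,2)$-rule with $\rho=(\alpha+2)(1+\xi)/(1-\xi)^2$.*

*Proof.* Let $A$ and $x$ be the final values, and put $\Gamma=\gamma(A)$. By Lemma 7(a),
$$\Gamma=W(A,\emptyset)=\int_0^\infty r(A^\theta)\,d\theta .$$
Monotonicity gives $y_vf(\{v\})\le F(y)$ for every $y$ and $v$. Hence, for $y$ supported on $A$,
$$\delta\sum_vy_vf(\{v\})\le\xi F(y).\tag{6}$$

*Property (G1).* Raising the coordinates in arrival order shows that $F(x)=\sum_vx_v\mu(v)$. Since $\sum_vx_vw(v)=\Gamma/\alpha$, inequality (6) gives $(1-\xi)F(x)\le\Gamma/\alpha$.

Every $o\in S$ satisfies $w(o)\le\pi(o\mid A,\emptyset)$. For $o\in A$ this holds because $u(o)=w(o)$, and otherwise because $w(o)\le\pi(o)$. For $o\notin S$, the weight that $o$ would receive after $S_o$ is at most $\pi(o\mid A,\emptyset)+\gamma(o\mid S_o)$.

Expected marginal values only decrease as $x$ grows, and $\delta\sum_{o\in O}f(\{o\})\le\delta kf(O)\le\xi f(O)$. With Lemma 7(c), we obtain
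$$f(O)\le F(x)+\sum_{o\in O}\mathbb Ef(o\mid Q(x))\le F(x)+\Gamma+\sum_{o\in O\setminus S}\gamma(o\mid S_o)+\xi f(O).$$
Therefore
$$(1-\xi)^2f(O)\le(1+1/\alpha)\,\Gamma+\sum_{o\in O\setminus S}\gamma(o\mid S_o).$$
Substituting $\gamma=(1+\xi)g/\beta$ gives (G1), because $(1+\xi)/(\beta(1-\xi)^2)<2$.

*Property (G2).* For $\theta>0$, let $B_\theta$ consist of the items $v\in A^\theta$ that are not spanned by $A^{e^\alpha\theta}$ together with the items of $A^\theta$ preceding $v$. This is a basis of $A^\theta$ after contracting $A^{e^\alpha\theta}$, so
$$|B_\theta|=r(A^\theta)-r(A^{e^\alpha\theta}).$$
Moreover, $v\in B_\theta$ implies $\pi(v)\le\theta<w(v)$. For $v\in A$ define
$$y_v=\int_0^\infty\frac{\mathbf 1[v\in B_\theta]}{\alpha\,w(v)}\,d\theta,\qquad z_v=\int_0^\infty\frac{\mathbf 1[v\in B_\theta]}{\alpha\,\theta}\,d\theta .$$
The range of $\theta$ shows that $y\le x$ and $y\le z$. The set $B_\theta$ changes at only $O(m)$ values of $\theta$, so $y$ is computable in polynomial time.

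Fix $t\in[0,1)$ and let $\theta_i=e^{\alpha(i+t)}$ for $i\in\mathbb Z$. All sets $B_{\theta_{i'}}$ with $i'>i$ lie in $A^{\theta_{i+1}}$, and $B_{\theta_i}$ is independent after contracting that set. Hence the sets $B_{\theta_i}$ are disjoint and their union is independent. Averaging the indicator vector of this union over $t$ gives $z$. Thus $z$ lies in the matroid polytope, and so does $y$. Also,
$$\sum_vy_vw(v)=\frac1\alpha\int_0^\infty|B_\theta|\,d\theta=\frac{1-e^{-\alpha}}\alpha\,\Gamma=\beta\Gamma .$$

Let $y'$ be $y$ with the coordinates in $D$ set to zero. Each such coordinate removes $y_vw(v)\le\gamma(v)/\alpha\le2\beta\gamma(v)$ from this sum. Since $y'\le x$, raising the coordinates in arrival order and using submodularity gives $F(y')\ge\sum_vy'_v\mu(v)$. By (6),
$$(1+\xi)F(y')\ge\sum_vy'_vw(v)\ge\beta\Gamma-2\beta\gamma(A\cap D).$$
That is, $F(y')\ge G(S)-2G_D(S)$. In the matroid restricted to $A\setminus D$, exhaustive search now gives (G2), and pipage rounding gives it in expectation. ∎

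*Proof of Theorem 10.* With $\kappa=2$ and $\rho<4$ we have $N\ge k/2$, so the value $m$ of Theorem 2 satisfies $m\ge k$. Take $\xi=0$, compute each $\mu(v)$ by enumerating the subsets of $A$, and decode by exhaustive search. Lemma 11 and Theorem 2 give the first statement. The randomized variant is proved in Appendix A. ∎

## VI. Conclusion

Under matroid and $p$-matchoid constraints, a coreset of size linear in $k+d$ can be built in one pass and shown to the adversary before it deletes anything. The guarantee improves on $1/(4p)$ for every $p$, and for one matroid it equals the best factor available without deletions. The main tool is a mixture of executions in which every stored item carries the same average gain.

It remains open to determine the best factor for $p\ge2$, to obtain Theorem 10 deterministically in polynomial time, and to remove the need to know $k$.

## Appendix

### A. The polynomial-time variant of Theorem 10

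Use Theorem 2 with $\epsilon/2$ in place of $\epsilon$, and take $\xi=\epsilon/20$. Before the stream begins, draw an $M\times m$ table of independent uniform numbers $U_{s,i}\in[0,1]$.

To implement Step 1 of Algorithm 5, list $A$ as $a_1,a_2,\dots$ and round each coordinate of $x$ down to a multiple of $\delta/(2m)$, obtaining $\tilde x$. Set
$$w(v)=\frac1M\sum_{s=1}^Mf\big(v\mid\{a_i:U_{s,i}<\tilde x_{a_i}\}\big).$$

Every marginal value of $v$ lies in $[0,f(\{v\})]$. The sets $Q(x)$ and $Q(\tilde x)$ can be coupled to differ with probability at most $\delta/2$. Rounding therefore changes the expectation by at most $\delta f(\{v\})/2$.

For a fixed triple $(v,A,\tilde x)$, Hoeffding's inequality bounds the probability of a further error above $\delta f(\{v\})/2$ by $2e^{-M\delta^2/2}$. There are at most $n\,(1+n(2m/\delta+1))^m$ triples. Hence some
$$M=O\big(\delta^{-2}(m\log(nm/\delta)+\log(1/\zeta))\big)$$
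makes all estimates accurate with probability at least $1-\zeta$.

This event does not depend on $D$. When it holds, Algorithm 5 is a deterministic rule satisfying Lemma 11, even if the adversary sees the table. Decode by pipage rounding with fresh random bits. The remark after the proof of Theorem 2 gives the factor
$$\frac{(1-\epsilon/2)(1-\xi)^2}{(1+\xi)(\alpha+2)}\ge\frac{1-\epsilon}{\alpha+2}.$$
The table takes $Mm$ numbers of working memory and contains no items. ∎

### B. Proof of Theorem 4

Put $q=p+s$ and run $q+1$ copies of Algorithm 1 with $c=q/p$. Pass each item only to the copy in which its gain would be largest, breaking ties by index. Let $S^i$ be the subsequence received by copy $i$, and let $A^i$ be its accepted set. Define the rule
$$\hat g(v\mid S)=\frac1{q+1}\max_ig(v\mid S^i).$$
Its totals $\hat G(S)$ and $\hat G_D(S)$ are the averages of $G(S^i)$ and $G_D(S^i)$ over the copies. By Lemma 9, decoding every copy and returning the best set satisfies (G2).

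For (G1), note that the sets $A^i$ are disjoint. Writing $P_i=O\cup A^1\cup\dots\cup A^i$, submodularity gives
$$f(P_i)+f(O\cup A^{i+1})\ge f(P_{i+1})+f(O).$$
Summing over $i=1,\dots,q$ and using $f\ge0$, we get $\sum_if(O\cup A^i)\ge qf(O)$.

Put $S_o=S_{<o}$ for $o\in O\cap S$. Apply Lemma 8 to each copy $i$ with the prefixes $S_o\cap S^i$, and add the inequalities. Here $cp=q$ and $c/(c-1)=q/s$.

An item $o\in O\cap S$ with largest gain $\lambda$ contributes $-q\lambda$ in its own copy and at most $\lambda$ in each of the other $q$ copies. Its total contribution is thus at most zero. An item $o\in O\setminus S$ contributes at most $(q+1)^2\hat g(o\mid S_o)$. Therefore
$$qf(O)\le q\Big(1+\frac1s\Big)(q+1)\,\hat G(S)+(q+1)^2\sum_{o\in O\setminus S}\hat g(o\mid S_o).$$
So $\hat g$ is a $(\rho,\kappa)$-rule with $\rho=(q+1)(1+1/s)$ and $\kappa=(q+1)(1+1/q)\le\rho$. Theorem 2 completes the proof. ∎
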